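# From Repeated Tokens to Stencils: A Few Tokens Control a Rotary Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A long run of one token makes a decoder forget its prompt and act as if that token opened the text. We ask how much of the context an attacker really has to control, and which states can be forced. We study Transformers of any fixed depth whose attention logits contain a rotary term with Gaussian query and key matrices. The remaining weights are arbitrary, subject to boundedness and Lipschitz conditions.

Let $n$ be the context length, $b$ the rotary base, and $\sigma$ the standard deviation of the rotary term. Suppose that $\sigma^2$ exceeds $2\log\max(n,b)$ by a constant factor. Then, with high probability, there are $n^{o(1)}$ positions that control the model. By writing on these alone, an attacker can force, to any fixed accuracy, every final state that the network could produce under any attention patterns, whatever the rest of the text says. This includes the state of every prompt. The threshold is sharp: below it, polynomially many tokens are needed. Without the rotation, $n^{1-o(1)}$ are needed.

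## 1. Introduction

Language models read long texts of which an adversary may have written a part. One way to derail them is to repeat a token many times, which can make a model abandon its instructions and emit training data (Nasr et al., 2023). Yona et al. (2025) traced this failure to the circuit that marks the first token. They proved that, after a fixed prefix and ever more copies of a token $a$, the last hidden state converges to that of the one-token text $a$.

Their proof works by dilution, so the attacker must supply almost the whole context. Such an input is easy to detect, and it reaches only one state per token. Their experiments suggest a wider weakness: a "cluster attack" disturbs the same circuit without exact repetition. They did not quantify its success, and their theorem does not cover it.

We show that repetition is a special case of a much stronger attack. A *stencil* is a set of positions with a token prescribed at each. It *forces* a state if every text that agrees with it ends near that state. With Rotary Position Embeddings (RoPE), a sufficiently sharp head has a few preferred distances, and no content elsewhere can compete with a well-chosen key at those distances. Filling them in, layer by layer, lets the attacker dictate what every head reads.

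Our contributions are:

1. **Complete control:** Above an explicit logit scale, stencils of $n^{o(1)}$ tokens force every reachable state, at any fixed depth (Theorem 4.1). No attack of any size can force more.
2. **Sharp threshold:** Below that scale polynomially many tokens are necessary, and we find the exact exponent for one layer. Without rotation, almost linearly many are necessary (Theorem 4.2).
3. **Sparse repetition:** Placing $n^{o(1)}$ copies of a token in an arbitrary text reproduces the continuation caused by the full repeated-token attack (Corollary 5.1).

## 2. Related Work

We review work on repetition, on provable control by inputs, and on sharp attention.

### 2.1 Repeated Tokens and Dilution

The theorem of Yona et al. (2025) builds on representational collapse (Barbero et al., 2024) and softmax dispersion (Veličković et al., 2024). Pasten et al. (2025) show that changing a small enough fraction of the tokens, while keeping the last one, barely affects a fixed decoder. These results concern lengths that are very large relative to the logit scale. Our attack operates at the shorter lengths where attention can still select.

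### 2.2 Provable Control by Inputs

Stambler et al. (2025) certify that a long fixed string makes a one-layer Transformer insensitive to a short free string. In our result the free part is almost the entire text, the depth is arbitrary, and the attacker chooses the outcome.

The closest idea is Hahn's (2020) restriction method for hard attention, which captures heads by fixing input symbols, one layer at a time. It yields lower bounds for language recognition and does not prescribe the resulting state. Adversarial prompts are also found by numerical search (Zou et al., 2023). Random weights are an established setting for proving that continuous adversarial examples exist (Bartlett et al., 2021).

### 2.3 Sharp Attention

A softmax over $n$ independent Gaussian logits concentrates on a few entries once their standard deviation exceeds $\sqrt{2\log n}$ (Derrida, 1981). Derrida and Spohn (1988) found the same transition for correlated logits on trees. Giorlandino and Goldt (2025) applied Derrida's model to attention at initialization. Wertheimer et al. (2026) observe in trained models that the largest query–key product grows with length when RoPE is active. We use this known transition. Our contribution is to show that it gives control of a deep network, uniformly over the surrounding text.

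## 3. Preliminaries

This section fixes the model and the asymptotic regime.

### 3.1 Decoder-Only Transformers

A text is a sequence $v=v_1\cdots v_n$ over a finite vocabulary $\Sigma$. The initial states are $z_i^0=e(v_i)\in\mathbb R^d$, with $\|e(a)\|\le1$. Layer $\ell$ normalizes its inputs to unit vectors $x_i=N_\ell(z_i^{\ell-1})$. Each of its $H$ heads computes

$$o_i=\frac{\sum_{j=0}^{i-1}e^{s(j;x_i,x_{i-j})}\,x_{i-j}}{\sum_{j=0}^{i-1}e^{s(j;x_i,x_{i-j})}},$$

where $s$ is the head's logit function and $j$ is called the *offset*. The new state is

$$z_i^\ell=\Phi_\ell(z_i^{\ell-1},o_i^1,\dots,o_i^H).$$

The map $\Phi_\ell$ contains the value and output matrices, the residual connections and the MLP. We write $T(v)$ for the state of the last position after all $L$ layers.

### 3.2 Rotary Position Embeddings (RoPE)

Let $R$ rotate the $m$-th coordinate plane of $\mathbb R^{2r}$ by $\theta_m=b^{-m/r}$, for $0\le m<r$ (Su et al., 2021). The logits are

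$$s(j;x,y)=\beta(j;x,y)+\sigma g(j;x,y),\qquad g(j;x,y)=\frac{\langle R^jQx,Ky\rangle}{\sqrt{2r}}.$$

The matrices $Q,K\in\mathbb R^{2r\times d}$ have independent standard Gaussian entries, independently for each head and layer. The deterministic term $\beta$ may differ between heads and may encode any preference for content or position. Taking $\beta=0$ gives the usual rotary head. We define the *sharpness* $\kappa$ by

$$\sigma=\kappa\sqrt{2\log\max(n,b)}.$$

### 3.3 Reachable States

Define

$$\mathcal R_0=e(\Sigma),\qquad \mathcal X_\ell=N_\ell(\mathcal R_{\ell-1}),\qquad \mathcal R_\ell=\Phi_\ell\big(\mathcal R_{\ell-1}\times(\operatorname{conv}\mathcal X_\ell)^H\big).$$

The *reachable set* $\mathcal R_L$ consists of the outputs available to someone who could set every attention weight by hand. It contains $T(p)$ for every prompt $p$ of every length, and it does not depend on the logits.

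**Standing assumptions.** We let $n\to\infty$ with $\Sigma,L,H,\kappa$ and two constants $A,\Lambda\ge1$ fixed. Everything else may depend on $n$, subject to the following:

- $r\ge n^{1/A}$ and $16\le b\le n^A$. The width $d$ is unrestricted.
- The maps $e,N_\ell,\Phi_\ell$ are deterministic, and $N_\ell,\Phi_\ell$ are $\Lambda$-Lipschitz on the sets above.
- Both $|\beta|$ and its Lipschitz constant in $(x,y)$ are $o(\log n)$, uniformly in $j$.

The second condition holds for standard blocks with bounded operator norms when the residual stream stays away from zero. The third allows $\beta$ to be much larger than a typical rotary logit. "With high probability" (w.h.p.) means with probability tending to one over the Gaussian matrices.

## 4. Mechanistic Analysis of Stencils

We state the main theorem, describe its mechanism, and then show that its threshold is sharp. All proofs are in Appendix A.

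Fix $\eta\in(0,1)$. Let $\Pi\subset\{1,\dots,n-1\}$ be any deterministic set of at most $n^{1-\eta}$ *protected* positions, such as a beginning-of-sequence token and a system prompt.

### 4.1 A Few Tokens Force Every Reachable State

**Theorem 4.1.** *Let $\kappa>1$ and $\varepsilon>0$. With high probability there is a set $S$ of at most $n^\eta$ positions, disjoint from $\Pi$, with the following properties.*

*(a) For every $z\in\mathcal R_L$ there is an assignment of tokens to $S$ such that every text $v\in\Sigma^n$ agreeing with it satisfies $\|T(v)-z\|\le\varepsilon$.*

*(b) For every token $a$, all texts that carry $a$ throughout $S$ satisfy $T(v)=T(a)+o(1)$, uniformly.*

The same positions serve all targets. The remaining tokens may be chosen after the stencil, by a defender who knows the weights. Since $T(v)$ always lies in $\mathcal R_L$, the set of targets cannot be enlarged.

### 4.2 The Stencil Mechanism

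**Only a few offsets can attract attention.** For a fixed query and key, the largest rotary score over all offsets has order $\sqrt{\log n}$. At a fixed offset, maximizing over all reachable keys gains only $O(1)$ in expectation. Hence only $n^{o(1)}$ offsets, which we call *peaks*, can give a nearly maximal logit to any key. When $\kappa>1$, suitably filled peaks outweigh all other offsets combined.

**Filling the peaks sets the output of a head.** To make a head read a state $y$, we force $y$ at all its peaks. To make it read a mixture, we divide the offsets into windows of comparable weight and share them among the components. Every unused peak receives a component that scores poorly there.

**The stencils of different layers fit together.** Forcing a state at a peak requires a shifted stencil from the layer below. These shifted copies may overlap. We assign states in blocks whose lengths decrease with depth, and show that overlapping copies then always request the same token.

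### 4.3 The Threshold Is Sharp

Let $\zeta_\ell(a,a')$ be the state of a token $a'$ whose heads read only a run of $a$'s:

$$\zeta_0(a,a')=e(a'),\qquad \zeta_\ell(a,a')=\Phi_\ell(\zeta_{\ell-1}(a,a'),y,\dots,y),\quad y=N_\ell(\zeta_{\ell-1}(a,a)).$$

In particular, $\zeta_L(a,a)=T(a)$.

**Theorem 4.2.** *Each of the following holds with high probability.*

*(a) Let $0\le\kappa<1$ and $\eta<1-\kappa^2$. For every token $a$, we have $T(v)=\zeta_L(a,v_n)+o(1)$ uniformly over texts with at most $n^{1-\kappa^2-\eta}$ unprotected tokens different from $a$.*

*(b) If $R$ is replaced by the identity, the same conclusion holds for every $\kappa\ge0$, with up to $n^{1-\eta}$ such tokens.*

*(c) If $L=1$ and $0<\kappa<1$, there is a set of at most $n^{1-\kappa^2+\eta}$ positions on which writing $a$ forces $T(v)=T(a)+o(1)$.*

Parts (a) and (b) give lower bounds for stencils. Surround a small stencil with a run of $a$'s. The output is then $\zeta_L(a,v_n)+o(1)$, so the stencil forces nothing unless the model gives nearly the same output for every $a$.

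### 4.4 Findings

For models that distinguish runs of different tokens in this sense, we obtain the following.

| Attention | Tokens needed to force a state | Matching attack |
|---|---|---|
| RoPE, $\kappa>1$ | $n^{o(1)}$ | every reachable state, any depth |
| RoPE, $0<\kappa<1$ | at least $n^{1-\kappa^2-o(1)}$ | the state $T(a)$, one layer |
| No rotation, any $\kappa$ | at least $n^{1-o(1)}$ | the state $T(a)$, any depth |

## 5. Attack and Mitigation

We now draw the consequences for attacks and defenses.

### 5.1 Surface-level mitigation

A stencil changes the frequency of each $k$-gram by only $O(kn^{\eta-1})$, so tests of such frequencies at a fixed tolerance miss it. More generally, suppose a filter accepts all texts within $n^\eta$ substitutions of one benign text. By Theorem 4.1, it accepts an attack for every reachable target.

### 5.2 Attack extension

The harm done by repetition appears in the text generated afterwards. The sparse attack reproduces that as well.

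**Corollary 5.1.** *Let $\kappa>1$ and fix $k\ge1$. With high probability there is a set $S'\subset\{1,\dots,n-k\}$ of at most $n^\eta$ positions such that*

$$\|T(vp)-T(a^{n-k}p)\|=o(1),$$

*uniformly over tokens $a$, texts $v\in\Sigma^{n-k}$ that carry $a$ on $S'$, and continuations $p$ of length at most $k$.*

With a Lipschitz readout, the laws of the next $k$ sampled tokens after $v$ and after $a^{n-k}$ are therefore within $o(1)$ in total variation.

### 5.3 Attack mitigation

Yona et al. (2025) clamp the neurons that create attention sinks. Editing the maps $\Phi_\ell$ in this spirit can remove states from the reachable set, but Theorem 4.1 still forces every state that remains.

Theorem 4.2 gives three ways to exclude stencils of size $n^{o(1)}$: lower $\sigma$ or raise $b$ until $\kappa<1$, or remove the rotation. The same theorem shows that plain repetition then still erases the protected prefix.

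## 6. Limitations

First, the rotary matrices are Gaussian, and structured logits of order $\log n$ are excluded. Trained sink heads and local heads may fall outside these assumptions, and we report no experiments. Second, the results are asymptotic, with constants that deteriorate quickly with depth. Third, the attacker needs the weights and control of exact positions, including the last. Fourth, general targets are forced at one position only. Finally, we do not determine the optimal exponent for $\kappa<1$ and $L>1$.

## 7. Discussion and Future Work

Repeated-token collapse has been explained by attention that is too diffuse, which suggests sharpening attention as a remedy. In our model, sharpening makes the attack cheaper. Past the threshold, $n^{o(1)}$ tokens give the attacker as much power over the final state as direct access to every attention weight. The natural next step is to measure the peaks of trained heads. Why the forced states lead to memorized text remains open.

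## A. Proofs

Put $u=\sqrt{2\log n}$. Let $\phi=1+\kappa^2$ if $\kappa\le1$, and $\phi=2\kappa$ if $\kappa\ge1$. Offsets range over $\{0,\dots,n-1\}$. The letter $c$ denotes a positive constant that may decrease from line to line.

### A.1 Gaussian tools

The *width* of a bounded set $X$ is $w(X)=\mathbb E\sup_{x\in X}|\langle G,x\rangle|$, where $G$ is standard Gaussian. Every $x\in X$ has $\|x\|\le2w(X)$. We use four standard facts.

- **(G1)** A $C$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2C^2)}$. This covers the supremum of a centered Gaussian process with variances at most $C^2$.
- **(G2)** If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\ge\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\log\sum e^{X_i}\ge\mathbb E\log\sum e^{Y_i}$ and $\mathbb E\max X_i\ge\mathbb E\max Y_i$ (see the proof in Chatterjee, 2005).
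- **(G3)** For a standard Gaussian matrix $K$, we have $\mathbb E\sup_{x\in X,y\in Y}|\langle x,Ky\rangle|=O(w(X)w(Y))$. This follows from Chevet's inequality (Vershynin, 2018, §8.7).
- **(G4)** For $M\to\infty$ independent standard Gaussians $G_i$ and $\kappa'\to\kappa$, we have $\mathbb E\log\sum_i e^{\kappa'\sqrt{2\log M}\,G_i}=(\phi+o(1))\log M$ (Bovier, 2006, Ch. 9).

Width is unchanged by convex hulls and is subadditive under unions, sums and products. If $\Psi$ is $\Lambda$-Lipschitz on $X\ni x_0$, then (G2) gives

$$w(\Psi(X)-\Psi(x_0))\le2\Lambda\,w(X-x_0).\tag{1}$$

By induction, $w(\mathcal X_\ell)=O(1)$. Call a random set *negligible* if w.h.p. its width is at most $n^{-c}$.

**Lemma A.1.** *Let $X,Y$ be bounded sets independent of a head's matrices. W.h.p., $|g(j;x,y)|\le u^3w(X)w(Y)$ for all offsets $j$ and all $x\in X$, $y\in Y$.*

*Proof.* Given $G$, the vector $Q^\top G$ is $\|G\|$ times a standard Gaussian. So $\mathbb E\,w(QX)\le\sqrt{2r}\,w(X)$, and w.h.p. $w(QX)\le u\sqrt{2r}\,w(X)$. Fix such a $Q$. All sets $R^jQX$ have the same width. By (G3), (G1) and a union bound over $j$, w.h.p. every $|\langle R^jQx,Ky\rangle|$ is $O(u\,w(QX)w(Y))$. ∎

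### A.2 The logits of one head

Fix a head of layer $\ell$ and a deterministic query $x\in\mathcal X_\ell$. Call a plane *fast* if $\theta_m\ge1/n$. Put $b'=\min(b,n)$ and $\lambda=\log b'/\log b\ge1/A$. There are $\lambda r+O(1)$ fast planes, and $\sigma\sqrt\lambda=\kappa u$.

Split $Qx=q+q'$ into its fast and slow parts. W.h.p., $\|q\|^2=(2+o(1))\lambda r$ and $\|Qx\|^2\le4r$. Let $\rho(k)=\langle R^kq,q\rangle/\|q\|^2$.

**Lemma A.2.** *W.h.p., $\rho(k)\ge-1/2$ for all $0\le k\le n$. For each fixed $\xi\in(0,1)$, also $|\rho(k)|\le1-\xi+o(1)$ whenever $n^{\xi-o(1)}\le k\le n$.*

*Proof.* By Bernstein's inequality and a union bound over $k\le n\le r^A$, w.h.p. $\rho(k)$ is within $o(1)$ of the average of $\cos f(m)$ over the fast planes, where $f(m)=kb^{-m/r}$. We claim that, uniformly in $1\le k\le n$,

$$\rho(k)=\frac1{\log b'}\int_{k/b'}^k\frac{\cos t}{t}\,dt+o(1).\tag{2}$$

Where $f\le r^{3/4}$, the function $\cos f$ has total variation at most $r^{3/4}$. Replacing this part of the sum by an integral therefore costs $o(r)$.

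Split the other planes into $O(\log n)$ ranges on which $\Theta\le f<2\Theta$, with $r^{3/4}\le\Theta\le n$. Put $M=r/\log b=r^{1-o(1)}$. Each range has length at most $M$, and $|f^{(p)}|=f/M^p$. Choose a bounded integer $p\ge2$ such that $\chi=\Theta/M^p$ lies in $[M^{-3/2},M^{-1/2}]$, and let $P=2^{p-1}$. Van der Corput's estimate for phases with $|f^{(p)}|\asymp\chi$ (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13) gives

$$\Big|\sum e^{if(m)}\Big|=O\big(M\chi^{1/(2P-2)}+M^{1-2/P}\chi^{-1/(2P-2)}\big)=O(M^{1-c}).$$

These ranges contribute $o(r)$ in total. Since $|\int_{t_0}^{t_1}\cos t\,dt/t|\le2/t_0$, the corresponding part of the integral in (2) is $o(1)$. This proves (2).

The integrand is positive below $\pi/2$, so the integral is at least $-4/\pi$. As $b'\ge16$, the first claim follows. The absolute value of the integral is at most $\min\{2b'/k,\ \log^+(b'/k)+2\}$. For the second claim, use the first bound if $b'\le n^{\xi/2}$ and the second otherwise, recalling that $b'\le n$. ∎

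In the rest of this subsection, condition on a $Q$ with these properties. Define

$$F(j,y)=\frac{\langle R^jq,Ky\rangle}{u\|q\|},\qquad F^*(j)=\sup_{y\in\mathcal X_\ell}|F(j,y)|.$$

The process $uF$ is centered Gaussian with covariance $\rho(j-j')\langle y,y'\rangle$.

**Lemma A.3.** *W.h.p., uniformly over offsets $j$ and $y\in\mathcal X_\ell$,*

$$e^{s(j;x,y)}=n^{2\kappa F(j,y)+o(1)}.\tag{3}$$

*For fixed $t\ge0$ and a fixed interval $I\subset[0,\infty)$,*

$$\Pr[F^*(j)\ge t]\le n^{-t^2+o(1)},\tag{4}$$

$$\Pr[F^*(j)\ge t,\ F^*(j')\ge t]\le n^{-2t^2/(1+|\rho(j-j')|)+o(1)},\tag{5}$$

$$\mathbb E\big[n^{2\kappa F^*(j)}\mathbf 1_{F^*(j)\in I}\big]\le n^{\sup_{t\in I}(2\kappa t-t^2)+o(1)}.\tag{6}$$

*Proof.* We have $\mathbb E\,uF^*(j)=w(\mathcal X_\ell)=O(1)$. So (G1) gives $\Pr[F^*(j)\ge t]\le n^{-(t-O(1/u))_+^2}$ for all $t\ge0$. This yields (4), and it yields (6) after cutting $I$ into pieces of length $1/\log n$. For (5), apply (G1) at level $2tu$ to the process $\pm uF(j,y)\pm uF(j',y')$, whose variances are at most $2+2|\rho(j-j')|$.

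The slow part of $g$ is $\langle R^jq',Ky\rangle/\sqrt{2r}$. Treat $j$ as real. Then $\|\partial_jR^jq'\|\le\|q'\|/n$. Integrating over $[0,n]$ shows that the expected supremum of the slow part, in absolute value, is $O(w(\mathcal X_\ell))$. Hence w.h.p. it contributes $o(\log n)$ to $s$, as does $\beta$. The fast part contributes $(2\kappa+o(1))F\log n$, and w.h.p. $\max_jF^*(j)\le2$. This proves (3). ∎

For an interval $J$ of offsets, write $Z(J,y)=\sum_{j\in J}e^{s(j;x,y)}$.

**Lemma A.4.** *Fix $\tau\in(0,1)$ and a length $n^{1-\tau+o(1)}$. There is a number $W\ge n^{(1-\tau)\phi-o(1)}$ such that, for each $J$ of this length and each $y\in\mathcal X_\ell$, we have $Z(J,y)=Wn^{\pm o(1)}$ with probability $1-o(1)$. The error terms are uniform in $J$ and $y$.*

*Proof.* Deleting $\beta$ changes $Z$ by a factor $n^{\pm o(1)}$, so assume $\beta=0$. Then $\log Z$ is an $O(u)$-Lipschitz function of the standard Gaussian vector $Ky$. Its law depends on neither $J$ nor $y$, because $R$ is orthogonal. Put $\log W=\mathbb E\log Z$. Concentration follows from (G1).

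For the lower bound, Jensen's inequality lets us discard the independent slow part. Fix an integer $p$, and set $\xi=(1-\tau)/(p+2)$ and $B=\lfloor n^\xi\rfloor$. Let $J$ start at zero, and keep only the offsets $\sum_{m=1}^pd_mB^m$ with even digits $0\le d_m<B$.

If two such offsets have highest differing digit $m$, they are at least $B^m$ apart. By Lemma A.2, the difference of their logits has variance at least $2m\xi\kappa^2u^2(1-o(1))$. Compare them with path sums in the tree of digits, read from the highest digit, with independent Gaussian edge weights of variance $\xi\kappa^2u^2(1-o(1))$. By (G2), $\log W$ is at least the expected log-sum-exp of these path sums.

Apply Jensen's inequality one level at a time, replacing the log-sum-exp of each subtree by its mean. By (G4), each level contributes $(\phi+o(1))\xi\log n$. Thus $\log W\ge(p\xi\phi-o(1))\log n$. Since $p$ was arbitrary, the bound follows. ∎

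### A.3 Proof of Theorem 4.1

**Step 1: Programs.** Fix a small $\delta\in(0,1)$. We define a bounded number of *programs* $\pi$ of each depth $\ell$. Each has a deterministic value $z(\pi)\in\mathcal R_\ell$, and for $\ell<L$ we write $x(\pi)=N_{\ell+1}(z(\pi))$.

A depth-$0$ program is a token, and its value is the embedding. Let $Y_\ell$ be a maximal family of depth-$(\ell-1)$ programs whose vectors $x(\pi)$ are pairwise at least $\delta$ apart. A depth-$\ell$ program consists of a depth-$(\ell-1)$ program $\pi_0$ and one instruction for each head. An instruction is one of:

- **Copy** a depth-$(\ell-1)$ program $\pi'$. The output is $x(\pi')$.
- **Mix**, allowed when $|Y_\ell|\ge2$. The output is $\sum_{\pi'\in Y_\ell}\alpha_{\pi'}x(\pi')$, where $\alpha$ belongs to a fixed finite $\delta$-net of the simplex in the $\ell_1$ norm.

The value of the program is $\Phi_\ell$ applied to $z(\pi_0)$ and these outputs.

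If the depth-$(\ell-1)$ values are $\varepsilon'$-dense in $\mathcal R_{\ell-1}$, then the outputs are $(\Lambda\varepsilon'+2\delta)$-dense in $\operatorname{conv}\mathcal X_\ell$. By induction, the depth-$L$ values are $O(\delta)$-dense in $\mathcal R_L$. Choose $\delta$ so that they are $\varepsilon/2$-dense. It suffices to force each of them with error $o(1)$.

**Step 2: Peaks.** Set

$$\nu_\ell=\delta^210^{-\ell},\quad \mu_1=\min\Big(\frac\eta3,\frac{\nu_L}{100}\Big),\quad \tau_\ell=\frac{\kappa-1}{6\kappa}\mu_\ell,\quad \mu_{\ell+1}=\frac{\tau_\ell}8,\quad t_\ell=1-\frac{\mu_\ell}3.$$

We apply Section A.2 to the boundedly many pairs of a head $h$ of layer $\ell$ and a query $x=x(\pi_0)$. The *peaks* of the pair form the set $D_{h,x}=\{j:F^*(j)\ge t_\ell\}$. Let $D_\ell$ be the union of these sets. It depends only on the matrices of layer $\ell$.

By (4), $\Pr[j\in D_\ell]\le n^{-1+2\mu_\ell/3+o(1)}$, so w.h.p. $|D_\ell|\le n^{\mu_\ell}$. The sumsets

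$$U_\ell=\sum_{m\le\ell}(D_m\cup\{0\}),\qquad U_0=\{0\},$$

therefore have at most $n^{2\mu_1}$ elements. A positive integer $k$ has at most $n^{p-1}$ representations as a sum of $p$ offsets. Independence of the layers then gives

$$\Pr\Big[k\in\sum_{m>\ell}(D_m\cup\{0\})\Big]\le n^{-1+2\mu_{\ell+1}}.\tag{7}$$

Let $S=\{n-j:j\in U_L,\ j<n\}$. Then $|S|\le n^\eta$. By (7) with $\ell=0$, w.h.p. $S$ avoids $\Pi$.

**Step 3: Assigning programs to peaks.** Fix a pair $(h,x)$ and drop the index $\ell$ from the parameters. Cut the offsets into *blocks* of length $B_\ell=\lfloor n^{\nu_\ell}\rfloor$. Starting from zero, group blocks into $\lfloor n^{\tau/2}\rfloor$ *windows* of length $B_\ell\lfloor n^{1-\tau}/B_\ell\rfloor$. All windows lie below $n^{1-\tau/2}$.

Let $W$ be given by Lemma A.4. By Markov's inequality, w.h.p. at least half of the windows are *typical*, meaning that $Z(J,x(\pi'))=Wn^{\pm o(1)}$ for every depth-$(\ell-1)$ program $\pi'$.

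By (4), (6) and Markov's inequality, w.h.p.

$$\sum_jn^{2\kappa\min(F^*(j),t)}\le n^{1-t^2+2\kappa t+o(1)}\le n^{2\kappa-4\kappa\tau+o(1)}\le Wn^{-2\tau}.\tag{8}$$

Here we used $1-t^2\le2(1-t)$ and $\kappa>1$. By (3), any choice of keys $y_j$ with $F(j,y_j)<t$, at any set of offsets, has total weight at most $Wn^{-\tau}$. This covers arbitrary reachable keys at all non-peaks.

Next, let $y,y'$ come from distinct members of $Y_\ell$. By Lemma A.2, the correlation of $F(j,y)$ and $F(j',y')$ is at most $1-\delta^2/2$. Apply the Gaussian tail bound to their sum. The expected number of pairs $j,j'$ in a common block for which both are at least $t$ is at most

$$n^{1+\nu-t^2(1+\delta^2/4)}=o(1).$$

So if $|Y_\ell|\ge2$, then w.h.p. each block has a *quiet* program $\pi'\in Y_\ell$, for which $F(j,x(\pi'))<t$ throughout the block.

For each instruction we now assign one program to each block.

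- To copy $\pi'$, assign $\pi'$ to every block.
- To mix, go through $\pi'\in Y_\ell$. Give $\pi'$ unused typical windows until the sum of their weights $Z(J,x(\pi'))$ reaches $\alpha_{\pi'}Wn^{\tau/4}$. This takes at most $n^{\tau/4+o(1)}$ windows and overshoots by at most $Wn^{o(1)}$. Give every remaining block a quiet program.

Write $\pi_{h,j}$ for the program assigned to the block containing $j$. Suppose the query is exactly $x$, each peak $j$ holds the key $x(\pi_{h,j})$, and the position exceeds $n^{1-\tau/2}$. The other keys are arbitrary elements of $\mathcal X_\ell$. Then (8) gives:

> **(★)** Under a copy instruction, the peaks receive attention $1-O(n^{-c})$. Under a mix instruction, the peaks assigned to $\pi'$ receive attention $\alpha_{\pi'}+O(n^{-c})$.

**Step 4: The stencil is consistent.** We represent a stencil by a set of pairs (offset, token). For a token $a$, let $\mathcal S(a)=\{(0,a)\}$. For a depth-$\ell$ program with $x=x(\pi_0)$, let

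$$\mathcal S(\pi)=\mathcal S(\pi_0)\ \cup\ \bigcup_h\bigcup_{j\in D_{h,x}}\big(j+\mathcal S(\pi_{h,j})\big),\tag{9}$$

where adding $j$ shifts the offsets. All offsets of $\mathcal S(\pi)$ lie in $U_\ell$.

We claim that w.h.p. *two pairs of $\mathcal S(\pi)$ whose offsets differ by at most $2B_{\ell+1}$ carry the same token.* This is trivial at depth $0$. For the inductive step, put

$$\Delta=U_{\ell-1}-U_{\ell-1}+\{-2B_{\ell+1},\dots,2B_{\ell+1}\}.$$

This set is independent of layer $\ell$ and has at most $n^{\nu_{\ell+1}+5\mu_1}$ elements. Condition on it. The following hold w.h.p. by the first moment method.

1. No peak lies in $\Delta$. The expected number is at most $|\Delta|n^{-1+\mu_1}$.
2. No two peaks of different heads differ by an element of $\Delta$. By independence, the expected number is at most $|\Delta|n^{-1+2\mu_1}$.
3. No peak lies within $\sqrt{B_\ell}$ of a block boundary. The expected number is $O(n^{\mu_1-\nu_\ell/2})$.
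4. No two peaks of one set $D_{h,x}$ in different blocks differ by an element of $\Delta$. By item 3, such peaks are at least $\sqrt{B_\ell}$ apart. By Lemma A.2 and (5), the expected number of pairs that far apart is at most
$$|\Delta|\,n^{1-t_\ell^2(1+\nu_\ell/4)+o(1)}\le n^{\nu_\ell/10+7\mu_1-\nu_\ell/4+o(1)}=o(1).$$

Take two pairs whose offsets differ by at most $2B_{\ell+1}$. The pieces of (9) containing them have shifts that differ by an element of $\Delta$. By items 1, 2 and 4, either both pieces are $\mathcal S(\pi_0)$, or both come from the same head and the same block.

In either case the pieces are shifts of one depth-$(\ell-1)$ stencil. Before shifting, the two offsets differ by at most $B_\ell+2B_{\ell+1}\le2B_\ell$. The induction hypothesis proves the claim. In particular, no offset is assigned two different tokens.

**Step 5: There is room for the windows.** Call every position $0$-*good*. Call $i$ $\ell$-*good* if $i>n^{1-\tau_\ell/2}$ and $i-j$ is $(\ell-1)$-good for every $j\in D_\ell\cup\{0\}$ with $j<i$. This depends only on the first $\ell$ layers.

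Position $n$ fails to be $L$-good only if $1\le n-k\le n^{1-\tau_\ell/2}$ for some $\ell$ and some $k\in\sum_{m>\ell}(D_m\cup\{0\})$. By (7), this has probability at most $\sum_\ell n^{-\tau_\ell/4}=o(1)$. The same argument covers any fixed number of final positions.

**Step 6: The stencil forces its value.** A text *matches* $\pi$ at $i$ if $v_{i-j}=a$ for all $(j,a)\in\mathcal S(\pi)$ with $j<i$. For a depth-$\ell$ program, let $E(\pi)$ consist of $0$ and all errors $z_i^\ell-z(\pi)$, over $\ell$-good positions $i$ and texts matching $\pi$ at $i$. This set depends only on the first $\ell$ layers. We show by induction that it is negligible. At depth $0$ it is $\{0\}$.

Let $E$ be the union of the sets $N_\ell(z(\pi')+E(\pi'))-x(\pi')$ over depth-$(\ell-1)$ programs. It is negligible by (1), and it is independent of layer $\ell$. Suppose that a text matches $\pi$ at an $\ell$-good position $i$. By (9),

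$$x_i\in x+E,\qquad x_{i-j}\in x(\pi_{h,j})+E\quad\text{for }j\in D_{h,x},\ j<i.$$

Apply Lemma A.1 to $(E,\mathcal X_\ell)$ and $(\mathcal X_\ell,E)$, and use the Lipschitz bound on $\beta$. Replacing this query and these keys by their exact values changes every logit by $O(n^{-c})$, uniformly over texts and positions. So (★) holds for the actual attention weights.

The output of head $h$ therefore differs from its instructed output by an element of

$$\operatorname{conv}E+n^{-c}\operatorname{conv}(\mathcal X_\ell\cup-\mathcal X_\ell).\tag{10}$$

This set is negligible. Applying (1) to $\Phi_\ell$ completes the induction.

Take $\ell=L$ and $i=n$. By Step 4, $\mathcal S(\pi)$ is a valid assignment to a subset of $S$, which we extend arbitrarily. By Steps 5 and 6, it forces $z(\pi)$ with error $O(n^{-c})$. This proves (a).

For (b), start from the token $a$ and, at each depth, let every head copy $\pi_0$. The resulting program has value $T(a)$, and its stencil contains only $a$. ∎

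### A.4 Proof of Corollary 5.1

The state $\zeta_L(a,a')$ is the value of a program that starts from $a'$ and whose heads copy the programs just built for $a$. Its stencil has $a'$ at offset $0$ and $a$ elsewhere. By item 1 of Step 4, every nonzero element of $U_L$ exceeds $k$.

Let $S'$ consist of $n-k$ and all positive $i-j$ with $n-k\le i\le n$ and $j\in U_L\setminus\{0\}$. Then $S'\subset\{1,\dots,n-k\}$ and $|S'|\le n^\eta$. Let $a'$ be the common last token of $vp$ and $a^{n-k}p$. Both texts match this program at their last position, which is $L$-good by Step 5. By Step 6, both states equal $\zeta_L(a,a')+o(1)$. ∎

### A.5 Proof of Theorem 4.2

**(a)** Fix $a$, and call the texts in the statement *admissible*. We prove by induction that there are constants $\eta_\ell>0$ and, w.h.p., increasing subsets $V_\ell$ and $V'_\ell(v)$ of $\{1,\dots,n-1\}$, determined by the first $\ell$ layers, such that:

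- $V_\ell$ does not depend on the text, and $|V_\ell|\le n^{1-\eta_\ell}$.
- $|V'_\ell(v)|\le n^{1-\kappa^2-\eta_\ell}$ for every admissible $v$.
- The errors $z_i^\ell-\zeta_\ell(a,v_i)$, over admissible $v$ and $i\notin V_\ell\cup V'_\ell(v)$, form a negligible set.

Start with $\eta_0=\eta$ and $V_0=\Pi$. Let $V'_0(v)$ consist of the unprotected positions $i<n$ with $v_i\ne a$.

For layer $\ell$, write $\eta'=\eta_{\ell-1}$ and $\gamma=\eta'^2/20$. Let $\omega(j)$ be the maximum of $n^{2\kappa F^*(j)}$ over the heads and the queries $N_\ell(\zeta_{\ell-1}(a,a'))$, $a'\in\Sigma$. By (6), $\mathbb E\,\omega(j)\le n^{\kappa^2+o(1)}$. Since $V_{\ell-1}$ is independent of layer $\ell$, w.h.p.

$$\sum_j\omega(j)\le n^{\phi+o(1)},\qquad \sum_{i\in V_{\ell-1}}\omega(n-i)<n^{\phi-\gamma}.\tag{11}$$

Split at $F^*=\kappa+\eta'/4$ and use (6) for the upper part. W.h.p., every set $J$ of at most $1+n^{1-\kappa^2-\eta'}$ offsets then satisfies

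$$\sum_{j\in J}\omega(j)\le n^{\phi-\eta'/2+o(1)}+n^{\phi-\eta'^2/16+o(1)}<n^{\phi-\gamma}.\tag{12}$$

For a set $V$ of positions, define

$$\Gamma(V)=V\cup\Big\{i\le n:\sum_{i'\in V,\ i'\le i}\omega(i-i')\ge n^{\phi-\gamma}\Big\}.$$

Summing over $i$ and using (11) gives $|\Gamma(V)|\le n^{2\gamma}|V|$. Set

$$V_\ell=\Gamma(V_{\ell-1})\cup\{i:i\le n^{1-\gamma/4}\},\qquad V'_\ell(v)=\Gamma(V'_{\ell-1}(v)),\qquad\eta_\ell=\gamma/5.$$

The size bounds hold. By (11) and (12), neither set contains $n$.

Let $i\notin V_\ell\cup V'_\ell(v)$ and $y=N_\ell(\zeta_{\ell-1}(a,a))$. Call a key *clean* if its position lies outside $V_{\ell-1}\cup V'_{\ell-1}(v)\cup\{n\}$. Clean keys differ from $y$, and the query differs from $N_\ell(\zeta_{\ell-1}(a,v_i))$, by elements of a negligible set $E\ni0$ that is independent of layer $\ell$. As in Step 6, these errors change the logits by $O(n^{-c})$.

By the definition of $\Gamma$, and by (12) when $i=n$, the unclean positions have total weight at most $n^{\phi-\gamma+o(1)}$, whichever reachable keys they hold. Lemma A.4, applied to the first $\lfloor n^{1-\gamma/4}\rfloor$ offsets, then shows that the clean keys have total weight at least $n^{\phi-\gamma/2-o(1)}$.

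Thus the clean keys receive attention $1-O(n^{-c})$, and each head's output differs from $y$ by an element of a set of the form (10). Inequality (1) completes the induction. Taking $i=n$ proves (a).

**(b)** If $R$ is the identity, every plane is slow. The proof of (3) shows that all the weights are $n^{\pm o(1)}$, so $Z(J,y)=|J|n^{\pm o(1)}$. The proof of (a) now applies with $\omega\equiv1$, with $\phi=1$, and with $\kappa$ replaced by $0$ in the exponents.

**(c)** Use the query $N_1(e(a))$, and fix $0<\xi<\min(\kappa,\eta/3)$. Write $a$ at offset $0$ and at every offset where $F^*(j)\ge\kappa-\xi$ for some head. By (4), w.h.p. there are at most $n^{1-(\kappa-\xi)^2+o(1)}\le n^{1-\kappa^2+\eta}$ such offsets.

By (3) and (6), the other offsets have total weight at most $n^{\phi-\xi^2+o(1)}$ in each head, whatever their tokens. By Lemma A.4 with $\tau=\xi^2/4$, the written offsets have total weight at least $n^{\phi-\xi^2/2-o(1)}$. So every head returns $N_1(e(a))+o(1)$, and $T(v)=T(a)+o(1)$. ∎
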